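# Characterizing symmetry by the λ-th power skewness on a bounded range of powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\lambda$-th power skewness $S_\lambda$ of Desgagné, Lafaye de Micheaux and Ouimet vanishes at every symmetric distribution. We ask how many of these coefficients an asymmetric distribution can escape. We prove that a distribution is symmetric as soon as $S_\lambda=0$ on an interval of powers of length greater than $2$. Only the moments entering these coefficients are assumed. The interval cannot be short: on any closed subinterval of $(1,2)$, $S_\lambda$ vanishes identically for some asymmetric distribution with compact support. No equally spaced grid of powers suffices either. For an asymmetric analytic density, the zeros of $S_\lambda$ are isolated. As an application, we obtain a test of fit for the Laplace, Gaussian and exponential power distributions that is consistent against all alternatives with slightly more than three moments.

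## 1. Introduction

A skewness coefficient equal to zero is weak evidence of symmetry. Even the vanishing of all odd moments is not enough (Stieltjes, 1894; Churchill, 1946). To test the fit of exponential power distributions, Desgagné et al. (2023) introduced a continuum of coefficients, the $\lambda$-th power skewness $S_\lambda$ and kurtosis $K_\lambda$. The first contains the measure of Groeneveld and Meeden (1984) for $\lambda=1$ and that of Desgagné and Lafaye de Micheaux (2018) for $\lambda=2$. Each of their tests uses one power. Can an asymmetric distribution have $S_\lambda=0$ for a whole range of powers?

If all the coefficients were computed about the same centre, the uniqueness theorem for Mellin transforms would rule this out on any interval. But $S_\lambda$ is computed about the $L^\lambda$ centre $\mu_\lambda$, which moves with $\lambda$ and need not be analytic in it. The motion of this centre is the basis of the "true skewness" of Kovchegov (2022) and Kovchegov et al. (2022), who give criteria for it to be monotone. Skewness curves built from quantiles or expectiles are known to characterize symmetry (see Eberl and Klar, 2022), but they compare a left and a right functional at each level. For $S_\lambda$, the classical route through odd moments needs an unbounded range of powers and a distribution determined by its moments. We know of no earlier treatment of the question.

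Our answer is that it depends on the length of the range. First, any interval of length greater than $2$ characterizes symmetry, with no assumption of continuity, smoothness or light tails. The range $1<\lambda<3+\varepsilon$ thus detects every asymmetry, with barely more moments than Pearson's coefficient requires. Second, there are asymmetric distributions for which $S_\lambda$ vanishes on nearly the whole range between the Laplace value $\lambda=1$ and the Gaussian value $\lambda=2$. Third, such behaviour is impossible for analytic densities.

Section 2 reformulates the question as one about periodicity of $\mu_\lambda$. Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary material.

## 2. Background and preliminaries

### 2.1. Power skewness and kurtosis

Throughout, $X$ has a nondegenerate distribution $F$ with $\mathbb E|X|^q<\infty$ for some $q>1$. We call $F$ symmetric if it is symmetric about some point, and we write $\langle y\rangle^s:=|y|^s\operatorname{sign}(y)$.

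**Definition 2.1** (Desgagné et al., 2023). For $1<\lambda<q$, let $\mu_\lambda$ minimize $m\mapsto\mathbb E|X-m|^\lambda$. Put $\sigma_\lambda:=(\mathbb E|X-\mu_\lambda|^\lambda)^{1/\lambda}$ and $Y:=(X-\mu_\lambda)/\sigma_\lambda$. Then
$$S_\lambda(F):=\mathbb E\langle Y\rangle^\lambda,\qquad K_\lambda(F):=\mathbb E\big[|Y|^\lambda\log|Y|\big].$$

### 2.2. The curve of centres

The function
$$\Phi(s,m):=\mathbb E\langle X-m\rangle^s,\qquad 0<\operatorname{Re}s<q,\quad m\in\mathbb R,$$
is continuous, and holomorphic in $s$. For real $s$ it is strictly decreasing in $m$. Its unique zero is $c(s):=\mu_{s+1}$, which is continuous on $(0,q)$.

**Lemma 2.2.**

1. *$S_\lambda(F)=0$ if and only if $c(\lambda-1)=c(\lambda)$.*
2. *If $F$ is symmetric, then $c$ is constant.*
3. *If $\Phi(\cdot,m)\equiv0$, then $F$ is symmetric about $m$.*

Part 1 follows from $\sigma_\lambda^\lambda S_\lambda(F)=\Phi(\lambda,c(\lambda-1))$. Proposition 1 of Kovchegov (2022) is the analogous fact for Pearson's coefficient. Part 2 is clear. For part 3, fix $s\in(0,q)$ and restrict $|x-m|^sF(dx)$ to each side of $m$. The images of these two measures under $x\mapsto\log|x-m|$ have the same Fourier transform.

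We are therefore asking whether $c$ can have period $1$ on part of its domain when $F$ is asymmetric.

## 3. Power skewness and symmetry

### 3.1. Ranges of powers that force symmetry

**Theorem 3.1.** *Let $1\le\lambda_1<\lambda_2\le q$ with $\lambda_2-\lambda_1>2$. Then $F$ is symmetric if and only if $S_\lambda(F)=0$ for all $\lambda\in(\lambda_1,\lambda_2)$.*

**Theorem 3.2.** *Suppose that $F$ is asymmetric and is carried by an open interval on which it has a real-analytic density. Then the zeros of $\lambda\mapsto S_\lambda(F)$ do not accumulate in $(1,q)$.*

**Remark 3.3.** Theorem 3.1 is the main result, and its proof occupies Sections A.1–A.3. Since high moments may not exist, we continue the equation $\Phi(s,c(s))=0$ towards $s=-\infty$ and apply Carlson's theorem there. This requires an analytic density near the centres. The difficult step is to show that the equations $c(s)=c(s+1)=c(s+2)$ force such a density to exist, including at the turning points of $c$.

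### 3.2. Ranges of powers that do not

**Theorem 3.4.** *For any $1<\lambda_1<\lambda_2<2$, there is an asymmetric distribution $F$ with compact support such that $S_\lambda(F)=0$ for all $\lambda\in[\lambda_1,\lambda_2]$.*

The proof is in Section A.4.

**Remark 3.5.** Grids are ruled out by Stieltjes' construction. Let $Z\sim\mathcal N(0,1)$, let $k$ be a positive integer, and let $X=\pm e^Z$, where the sign has conditional mean $\sin(\pi kZ)$ given $Z$. Then
$$\Phi(s,0)=e^{(s^2-\pi^2k^2)/2}\sin(\pi ks),$$
so $c$ vanishes exactly at the multiples of $1/k$. Hence $F$ is asymmetric, yet $S_\lambda(F)=0$ for every multiple $\lambda>1$ of $1/k$.

### 3.3. A consistent test of fit for exponential power distributions

Fix $\lambda_0\ge1$, and let $F_0$ have density proportional to $\exp(-|x|^{\lambda_0}/\lambda_0)$. Its location-scale family is denoted by $\mathrm{EPD}_{\lambda_0}(\mu,\sigma)$. Fix $\lambda_1>1$ and $\lambda_2>\lambda_1+2$, and define
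$$\Delta(F):=\sup_{\lambda_1\le\lambda\le\lambda_2}\Big\{S_\lambda^2(F)+\big(K_\lambda(F)-K_\lambda(F_0)\big)^2\Big\}.$$
Let $F_n$ be the empirical distribution of an i.i.d. sample. The null distribution of $\Delta(F_n)$ does not depend on $(\mu,\sigma)$.

**Corollary 3.6.** *Assume $q>\lambda_2$. Then $\Delta(F)=0$ if and only if $F=\mathrm{EPD}_{\lambda_0}(\mu,\sigma)$ for some $\mu,\sigma$. The test that rejects when $\Delta(F_n)$ exceeds its null $(1-\alpha)$-quantile is consistent against every other such $F$.*

The proof is in Section A.5.

## 4. Conclusion

Let $\ell^*$ be the infimum of the lengths $\ell$ such that the vanishing of $S_\lambda$ on an interval of length $\ell$ always implies symmetry. We have shown that this critical length is neither zero nor infinite:
$$1\le\ell^*\le2.$$
We have not determined its exact value.

## A. Supplementary material (proofs)

### A.1. Proof of Theorems 3.1 and 3.2

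Both theorems follow from two propositions, proved in Sections A.2 and A.3.

**Proposition A.1.** *Let $J\subset(0,q)$ be an open interval, and suppose that $F$ has a real-analytic density on an open set $D\supset c(J)$.*

1. *The function $c$ is analytic on $J$.*
2. *If $J$ has length greater than $1$, and $c(s+1)=c(s)$ whenever $s,s+1\in J$, then $F$ is symmetric.*

**Proposition A.2.** *Let $F$ be asymmetric and $0<s_0<q-2$. If $c(s)=c(s+1)=c(s+2)$ for all $s$ near $s_0$, then $F$ has a real-analytic density in a neighbourhood of $c(s_0)$.*

In Theorem 3.1, necessity is Lemma 2.2. For sufficiency, suppose that $F$ is asymmetric. By Lemma 2.2, Proposition A.2 applies at every point of $J=(\lambda_1-1,\lambda_2-2)$. This interval has length greater than $1$, so Proposition A.1 gives a contradiction.

In Theorem 3.2, $c$ takes its values in the interval carrying $F$, so it is analytic on $(0,q)$. If the zeros of $S_\lambda$ accumulated, we would have $c(s+1)=c(s)$ throughout $(0,q-1)$. Proposition A.1 with $J=(0,q)$ would then make $F$ symmetric. ∎

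### A.2. Proof of Proposition A.1

Let $m_0\in D$. Choose $\theta>0$ so that the density $f$ on $(m_0-4\theta,m_0+4\theta)$ extends holomorphically to the disc with that diameter. For $|m-m_0|<\theta$,
$$\Phi(s,m)=2\sum_{n\text{ odd}}\frac{f^{(n)}(m)}{n!}\,\frac{\theta^{s+n+1}}{s+n+1}+\mathbb E\big[\langle X-m\rangle^s;\,|X-m|>\theta\big].\tag{1}$$
The last term is jointly analytic in $(s,m)$ for $\operatorname{Re}s<q$, as one sees by splitting it at $m_0\pm2\theta$. The series has at most simple poles, at the negative even integers. Thus $\Phi^*(s,m):=\sin(\pi s/2)\Phi(s,m)$ extends analytically to $\{\operatorname{Re}s<q\}\times D$.

For $s\in J$, Fatou's lemma gives $\partial_m\Phi(s,c(s))\le-s\,\mathbb E|X-c(s)|^{s-1}<0$. Part 1 follows from the implicit function theorem.

In part 2, $c|_J$ extends to an analytic function $\tilde c:\mathbb R\to D$ of period $1$. The analytic function $\Phi^*(s,\tilde c(s))$ vanishes on $J$, hence on $(-\infty,q)$. Take $m_0=\tilde c(1/2)$ and put
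$$g(z):=\theta^z\,\Phi^*(1/2-z,m_0).$$
Then $g$ is holomorphic on $\operatorname{Re}z\ge0$ and vanishes at $0,1,2,\dots$. By (1), $|g(z)|\le Ce^{\pi|\operatorname{Im}z|/2}$ there.

Carlson's theorem (Boas, 1954, Section 9.2) states that a function which is holomorphic on $\operatorname{Re}z\ge0$, is $O(e^{\kappa|z|})$ with $\kappa<\pi$, and vanishes at the nonnegative integers is identically zero. So $\Phi(\cdot,m_0)\equiv0$, and $F$ is symmetric by Lemma 2.2. ∎

### A.3. Proof of Proposition A.2

We continue a Mellin transform strip by strip, in the spirit of Kondrat'ev (1967). The equation at the exponent $s+2$ describes the curve of centres. The equations at $s$ and $s+1$ then give the continuation to the next strip, with uniform bounds.

#### Step 1: normalization

Translate $X$ so that $c(s_0)=0$, and put $\Phi_k(\zeta,m):=\Phi(s_0+k+\zeta,m)$. By Lemma 2.2, $\Phi_2(\cdot,0)$ has a zero of finite order $d\ge1$ at $0$. Hence
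$$\Phi_2(\zeta,m)=\zeta^dA(\zeta)-mB(\zeta,m),\tag{2}$$
where $A$ and $B$ are continuous, and holomorphic in $\zeta$, with $A(0)\ne0$ and $B(0,0)=(s_0+2)\mathbb E|X|^{s_0+1}>0$.

It follows that $c(s_0+\zeta)\sim\zeta^dA(0)/B(0,0)$ for real $\zeta\to0$. Multiplying $X$ by a nonzero constant, we may assume that $A(0)=B(0,0)$. Since $\Phi_0(0,0)=0$, and since $\Phi_1$ is locally Lipschitz in $m$ and vanishes at $(\zeta,c(s_0+\zeta))$,
$$\Phi_0(\zeta,0)=O(\zeta),\qquad \Phi_1(\zeta,0)=O(\zeta^d).\tag{3}$$

Let $\gamma(s):=\frac2\pi\Gamma(s+1)\cos\frac{\pi s}2$ and $\gamma_k(\zeta):=\gamma(s_0+k+\zeta)$. Fix $0<r\le\min\{s_0/4,1/(16d)\}$ with $s_0+2+r<q$. Take it so small that, on $|\zeta|\le r$, we have $A\ne0$ and $|B(\zeta,0)/A(\zeta)-1|\le1/8$, and $\gamma_0,\gamma_1$ have no zero other than possibly a simple one at $0$. From now on $|\zeta|\le r$.

The formula $\langle y\rangle^s=\gamma(s)\int_0^\infty\xi^{-s-1}\sin(\xi y)\,d\xi$, valid for $0<\operatorname{Re}s<1$, continues to $\operatorname{Re}s>0$ as
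$$\langle y\rangle^s=\gamma(s)\int_1^\infty\xi^{-s-1}\sin(\xi y)\,d\xi+\sum_{n\ge0}\frac{\gamma(s)}{2n+1-s}\,\frac{(-1)^ny^{2n+1}}{(2n+1)!}.$$
The series is holomorphic in $(s,y)$. Using this on $\{|X|\le1\}$ and the binomial series on $\{|X|>1\}$, we obtain
$$\Phi_k(\zeta,m)=\Phi_k(\zeta,0)+\gamma_k(\zeta)W_k(\zeta,m)+mH_k(\zeta,m),\qquad k=0,1,2.\tag{4}$$
Here $H_k$ is holomorphic near $\{|\zeta|\le r,|m|\le1/2\}$, and
$$W_k(\zeta,m):=\int_1^\infty\xi^{-s_0-k-\zeta-1}\operatorname{Im}\big[\varphi(\xi)(e^{-i\xi m}-1)\big]d\xi,\qquad \varphi(\xi):=\mathbb E\big[e^{i\xi X};|X|\le1\big].$$
This definition makes sense for all real $m$ and all real $k\in[0,4]$. We have
$$|W_k|\le C\min(1,|m|^{2r}),\qquad\text{and}\qquad |W_k|\le C\min(1,|m|)\ \text{ if }k\ge1.\tag{5}$$

#### Step 2: the induction hypothesis

Let $\delta>0$ be small and $\rho:=\delta^{1/d}$. All constants, including those in $\asymp$, depend only on $F,s_0,r$. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform in all other variables, including the parameter $a$ below.

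Define a column vector and, for $\epsilon=\pm1$, a row vector by
$$G(z)=\binom{P(z)}{Q(z)}:=\int_1^\infty\xi^{z-s_0-1}\binom{\operatorname{Im}\varphi(\xi)}{\operatorname{Re}\varphi(\xi)}d\xi,\qquad e_\epsilon(u):=\Big(\cos\frac{\pi u}2,\ \epsilon^d\sin\frac{\pi u}2\Big).$$
The function $G$ is holomorphic and bounded on $\operatorname{Re}z\le3r$. Fubini's theorem and the Mellin transforms of $\cos y-1$ and $\sin y$ give
$$Y_{k,\epsilon}(\zeta,u):=\int_0^\infty x^{-u-1}W_k(\zeta,\epsilon^d\delta x)\,dx=\delta^u\,\Gamma(-u)\,e_\epsilon(u)\,G(u-k-\zeta)\tag{6}$$
for $0<\operatorname{Re}u<2r$, and for $0<\operatorname{Re}u<1$ if $k\ge1$.

Let $T_{k,\epsilon}(\zeta,u)$ be the same integral over $0<x<1$. By (5), $T_{k,\epsilon}$ is holomorphic for $\operatorname{Re}u<2r$ and bounded by $C$ for $\operatorname{Re}u\le r$. Also, $Y_{k,\epsilon}-T_{k,\epsilon}$ is holomorphic for $\operatorname{Re}u>0$ and bounded by $C$ for $\operatorname{Re}u\ge r$. Any continuation of $G$ therefore continues both $Y$ and $T$.

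For $\operatorname{Re}u\ge0$, put
$$\Lambda(u):=\frac{1+|u|}\delta,\qquad \omega(u):=|\Gamma(u+1)|\,e^{\pi|\operatorname{Im}u|}\,\delta^{-\operatorname{Re}u}.$$
Stirling's formula and the reflection formula give
$$\omega(u+w)\asymp\omega(u)\Lambda(u)^{\operatorname{Re}w},\qquad |\delta^u\Gamma(-u)|\asymp1/\omega(u).\tag{7}$$
The first relation holds for $|w|\le5$ and $\operatorname{Re}(u+w)\ge0$, and the second for $\operatorname{dist}(u,\mathbb Z)\ge r/8$.

Let $N(z):=\max|e_\epsilon(z+k)G(z)|$, the maximum being over $\epsilon=\pm1$ and $k=0,1$. Consider the statement

> $(\mathrm I_a)$: $G$ extends holomorphically to $\operatorname{Re}z<a$, and $N(z)\le\omega(z+3/4)$ for $-1/2\le\operatorname{Re}z<a$.

For $-1/2\le\operatorname{Re}z<3r$, we have $N(z)\le Ce^{\pi|\operatorname{Im}z|/2}\le C'\delta^{1/4}\omega(z+3/4)$. So $(\mathrm I_{3r})$ holds for small $\delta$. Steps 3–6 show that $(\mathrm I_a)$ implies $(\mathrm I_{a+r})$ for every $a\ge3r$, once $\delta$ is below a threshold independent of $a$.

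Assume $(\mathrm I_a)$. The identity $e_\epsilon(z+w)=\cos\frac{\pi w}2\,e_\epsilon(z)+\sin\frac{\pi w}2\,e_\epsilon(z+1)$ gives $|e_\epsilon(z+w)G(z)|\le CN(z)$ for $|w|\le5$. With (6) and (7), this yields
$$|Y_{k,\epsilon}(\zeta,u)|\le C\Lambda(u)^{3/4-k-\operatorname{Re}\zeta}\quad\text{if }\ k\le\operatorname{Re}u<a+k-r,\ \ \operatorname{dist}(u,\mathbb Z)\ge r/8.\tag{8}$$

#### Step 3: expansion of the curve of centres

Let $k\in[2,4]$, and let $b\in[k,a+k-r)$ satisfy $\operatorname{dist}(b,\mathbb Z)\ge r/8$. On $3/4\le\operatorname{Re}u\le b$, the function $Y_{k,\epsilon}$ is $O(|\operatorname{Im}u|^{-9/8})$ at infinity. This follows from the boundedness of $G$ when $\operatorname{Re}u\le k$, and from (8) otherwise.

We may therefore invert (6) on $\operatorname{Re}u=3/4$ and move the line to $\operatorname{Re}u=b$. For $0<|\tau|\le1$, taking $\epsilon=\operatorname{sign}\tau$, we get
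$$W_k(\zeta,\delta\tau^d)=\sum_{1\le j<b}w_j(\zeta)\tau^{dj}+|\tau|^{db}w^\flat(\zeta,\tau),\qquad \sum_{2\le j<b}|w_j|+\sup_\tau|w^\flat|\le C\delta^{9/8}.\tag{9}$$
Indeed, $w_j=(-\delta)^je_+(j)G(j-k-\zeta)/j!$ is $O(\delta^2)$ for $2\le j<k$, and is $O(\Lambda(j)^{-9/8})$ for $j\ge k$. The remainder satisfies $|w^\flat|\le C\int_{\operatorname{Re}u=b}\Lambda(u)^{-9/8}|du|$. All these terms are holomorphic in $\zeta$.

Choose $\nu\in[a+1-3r,a+1-2r]$ with $\operatorname{dist}(\nu,\mathbb Z)\ge r/8$, so that $\nu>1$. Let $\mathcal A$ consist of the functions
$$g(\tau)=\sum_{0\le j<d\nu}g_j\tau^j+|\tau|^{d\nu}g^\flat(\tau),\qquad 0<|\tau|\le1,$$
with $g^\flat$ bounded and measurable. Under $\|g\|:=\sum|g_j|+\sup|g^\flat|$, this is a Banach algebra with $\|gh\|\le\|g\|\|h\|$ and $\sup|g|\le\|g\|$. These inequalities involve no constant depending on $\nu$.

Write $m=\delta\tau^d$. By (2) and (4), $B=-\gamma_2W_2/m-H_2$. So (9), with $k=2$ and $b=\nu+1$, gives
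$$\|B(\zeta,m)-B(\zeta,0)\|\le C\delta^{1/8}.$$
Hence $U(\zeta):=(B(\zeta,m)/A(\zeta))^{1/d}$, defined by the binomial series, is an $\mathcal A$-valued holomorphic function with $\|U(\zeta)-1\|\le1/4$ and $\|U(0)-1\|=o(1)$.

For $g\in\mathcal A$ with $\|g\|\le r/2$, substitute $g$ in the Taylor series of $U$. By Cauchy's estimates, $\|U(g)-1\|\le1/2$ and $g\mapsto U(g)$ is $C$-Lipschitz. Thus $g\mapsto\rho\tau U(g)$ is a contraction of this ball. Its fixed point $t$ satisfies
$$t=\rho\tau U(t),\qquad t_0=0,\qquad t_1=\rho,\qquad\|t-\rho\tau\|=o(\rho).\tag{10}$$
It is real-valued, because the iterates of $0$ are.

By (2) and (10), $\Phi_2(t,m)=0$, that is, $m=c(s_0+2+t)$. The hypothesis of the proposition now gives
$$\Phi_0(t,m)=\Phi_1(t,m)=0.\tag{11}$$

#### Step 4: a recursion

Let $k\in\{0,1\}$. By (4) and (11),
$$W_k(t,m)=-\frac t{\gamma_k(t)}\Big(\frac{\Phi_k(t,0)}t+\frac mt\,H_k(t,m)\Big),\qquad\frac mt=\frac{(\rho\tau)^{d-1}}{U(t)}.$$
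In view of (3), $W_k(t,m)=\tau^{k(d-1)}g$ for some $g\in\mathcal A$ with $\|g\|\le C$.

For $|\zeta|=r$, the geometric series gives
$$(\zeta-t)^{-1}=\sum_{j<d\nu}h_j(\zeta)\tau^j+|\tau|^{d\nu}h^\flat(\zeta,\tau).$$
By (10), each $h_j$ is a polynomial in $1/\zeta$, and
$$h_0=\frac1\zeta,\qquad h_1=\frac\rho{\zeta^2},\qquad\sum_{j\ge2}|h_j|+\sup_\tau|h^\flat|=o(\rho).\tag{12}$$

Fix a number $L\ge1$. Cauchy's formula reads
$$L^tW_k(t,m)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{L^\zeta W_k(\zeta,m)}{\zeta-t}\,d\zeta.$$
We have $\|L^t\|\le L^r$, and $|W_k(\zeta,m)|\le C|\tau|^{kd}$ by (5). Moving the term containing $h^\flat$ to the other side, we obtain
$$\sum_{j<d\nu}\frac{\tau^j}{2\pi i}\oint L^\zeta h_j(\zeta)W_k(\zeta,m)\,d\zeta=\tau^{k(d-1)}\tilde g,\qquad\|\tilde g\|\le CL^r.$$
Set $\tau=\epsilon x^{1/d}$ and integrate against $x^{-u-1}dx$ over $(0,1)$. For $\operatorname{Re}u<0$,
$$\sum_{j<d\nu}\frac{\epsilon^j}{2\pi i}\oint L^\zeta h_j(\zeta)\,T_{k,\epsilon}\Big(\zeta,u-\frac jd\Big)d\zeta=R_{k,\epsilon}(u),\tag{13}$$
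where $R_{k,\epsilon}$ is the transform of $\tau^{k(d-1)}\tilde g$. The term $j=0$ is $T_{k,\epsilon}(0,u)$.

Call a pair $(f_+,f_-)$ of meromorphic functions *tame* if all their poles are simple, lie at points $n/d$ with $n\in\mathbb Z$, and satisfy
$$\operatorname{Res}_{n/d}f_-=(-1)^n\operatorname{Res}_{n/d}f_+.$$
The transform of $\tau^n$ is $\epsilon^n/(n/d-u)$. Hence $R_{k,\pm}$ is tame on $\operatorname{Re}u<\nu+k-k/d$, and
$$|R_{0,\epsilon}(u)|\le CL^r\quad\text{if }\ \operatorname{Re}u\le\nu-r,\ \ \operatorname{dist}(u,\mathbb Z/d)\ge r/8.\tag{14}$$

The $j$-th term of (13) involves only finitely many $\zeta$-derivatives of $T_{k,\epsilon}$ at $\zeta=0$. By (6), it is tame on $\operatorname{Re}u<a+k+j/d$, because $e_\epsilon(n)=\epsilon^{dn}e_+(n)$ for integers $n$.

When $d$ is even, $e_\epsilon$, $Y_{k,\epsilon}$ and $T_{k,\epsilon}$ do not depend on $\epsilon$, and we drop this index. Subtracting the two identities (13) at $u+1/d$ then gives
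$$\rho\,\partial_\zeta\big[L^\zeta T_k(\zeta,u)\big]_{\zeta=0}+\sum_{j\ge3\text{ odd}}\frac1{2\pi i}\oint L^\zeta h_j\,T_k\Big(\zeta,u-\frac{j-1}d\Big)d\zeta=\frac{R_{k,+}-R_{k,-}}2\Big(u+\frac1d\Big).\tag{15}$$
For each fixed $L$, (13) and (15) persist under meromorphic continuation in $u$.

#### Step 5: $G$ extends holomorphically to $\operatorname{Re}z<a+3r$

Take $L=1$ and solve (13) for its term $j=0$. Since $r\le1/(16d)$, the pair $Y_{k,\pm}(0,u)$ has a tame continuation to $0<\operatorname{Re}u<a+k+3r$. This holds for $k=0$, and also for $k=1$ if $d\ge2$.

Suppose $d=1$. Taking the sum and the difference of the pair for $k=0$, we see that $\Gamma(-u)\cos\frac{\pi u}2\,P(u)$ has at most simple poles at even integers, and $\Gamma(-u)\sin\frac{\pi u}2\,Q(u)$ at most simple poles at odd integers. On $\operatorname{Re}u>0$, the factors multiplying $P$ and $Q$ have exactly these poles and no zeros. So $G$ extends holomorphically.

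Suppose $d\ge2$. The matrix with rows $e_+(z)$ and $e_+(z+1)$ has determinant $1$. By (6), $G$ extends meromorphically, with at most simple poles at noninteger points $z_0=n/d\in[a,a+3r)$. Let $v$ be its residue at such a point. Tameness gives
$$e_-(z_0+k)v=(-1)^{n+dk}e_+(z_0+k)v,\qquad k=0,1.$$

- If $d$ is odd, the sign is $+$ for one value of $k$ and $-$ for the other. The entries of $e_+(z_0+k)$ are nonzero, so both components of $v$ vanish.
- If $d$ is even and $n$ is odd, then $e(z_0+k)v=0$ for $k=0,1$, so $v=0$.
- If $d$ and $n$ are even, then $d\ge4$, and (15) is valid near $u=z_0+k$ for $k=0,1$. There, the first term has a double pole with coefficient $\rho\,\delta^{z_0+k}\Gamma(-z_0-k)\,e(z_0+k)v$. All other terms have at most simple poles. Again $v=0$.

So $G$ has no poles.

#### Step 6: the bound on the new strip

Let
$$D_1:=\{r\le\operatorname{Re}u<a+3r,\ \operatorname{dist}(u,\mathbb Z/d)\ge r/8\},$$
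$$D_2:=\{2r\le\operatorname{Re}u\le a+2r,\ \operatorname{dist}(u,\mathbb Z/d)\ge r/4\}.$$
For a given $u\in D_1$, we use (13) with $k=0$ and $L=\Lambda(u)\ge1/\delta$. For $u'=u-j/d$ with $j\ge1$,
$$|L^\zeta T_{0,\epsilon}(\zeta,u')|\le CL^{3/4}.\tag{16}$$
This is immediate if $\operatorname{Re}u'\le r$. Otherwise it follows from (8), since $\Lambda(u')\le L$ and $3/4-\operatorname{Re}\zeta>0$.

By (12)–(14) and (16),
$$|Y_{0,\epsilon}(0,u)|\le C\rho L^{3/4}+CL^r=o\big(\Lambda(u)^{3/4}\big),\qquad u\in D_1.\tag{17}$$
By (6) and (7), $e_\epsilon(u)G(u)=o(\omega(u+3/4))$ on $D_1$. We claim that
$$N(u)=o\big(\omega(u+3/4)\big),\qquad u\in D_2.\tag{18}$$

If $d$ is odd, the two signs $\epsilon$ bound $\cos\frac{\pi u}2\,P(u)$ and $\sin\frac{\pi u}2\,Q(u)$ separately. Since $|\cos\frac{\pi u}2|\asymp|\sin\frac{\pi u}2|$ on $D_2$, (18) follows.

If $d$ is even, then $1/\rho\le L^{1/2}$. Using (12), (14) and (16) in (15), we get
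$$\partial_\zeta\big[L^\zeta Y_0(\zeta,u)\big]_{\zeta=0}=o(L^{3/4})+O(L^r/\rho)=o(L^{3/4}).$$
Here replacing $T_0$ by $Y_0$ costs $O(L^r)$, by Cauchy's estimate. Cauchy's estimate applied to (17) also gives $\partial_uY_0(0,u)=o(L^{3/4})$ on $D_2$.

When these two derivatives of (6) are added, the terms in $G'$ cancel. With $\psi=\Gamma'/\Gamma$,
$$\partial_uY_0(0,u)+\partial_\zeta\big[L^\zeta Y_0(\zeta,u)\big]_{\zeta=0}=\big(\log(\delta L)-\psi(-u)\big)Y_0(0,u)+\frac\pi2\,\delta^u\Gamma(-u)\,e(u+1)G(u).$$
The factor $\log(\delta L)-\psi(-u)=\log(1+|u|)-\psi(1+u)-\pi\cot\pi u$ is bounded on $D_2$. Hence $e(u+1)G(u)=o(\omega(u+3/4))$, which proves (18).

Finally, each disc $|u-n/d|\le r/4$ that meets the strip $a\le\operatorname{Re}u<a+r$ has its boundary in $D_2$. The maximum principle, applied to $\delta^ue_\epsilon(u+k)G(u)/\Gamma(u+7/4)$ for $k=0,1$, extends (18) to these discs. Thus $(\mathrm I_{a+r})$ holds for all $\delta$ below a threshold independent of $a$.

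#### Step 7: analyticity of the density

Fix such a $\delta$, so that $(\mathrm I_a)$ holds for all $a$. Let $b\to\infty$ through half-integers in (9). For every $k\in[2,4]$, the function $W_k(0,m)$ agrees on $(0,\delta)$ with a power series convergent in $|m|<\delta$.

Choose $k\in[2,3)$ so that $n:=s_0+k$ is an integer, and put
$$V(m):=\int_1^\infty\xi^{-n-1}\varphi(\xi)e^{-i\xi m}\,d\xi.$$
For real $m$, we have $\operatorname{Im}V(m)=\operatorname{Im}V(0)+W_k(0,m)$ and $\operatorname{Re}V(m)=-\partial_mW_{k+1}(0,m)$. So $V$ agrees on $(0,\delta)$ with a function holomorphic in $|m|<\delta$. But $V$ is holomorphic in the lower half-plane and continuous on its closure. By the reflection principle, the two functions agree on the lower half-disc, and hence on $(-\delta,\delta)$.

By Fourier inversion, the restriction of $F$ to $[-1,1]$ equals, as a distribution,
$$\frac1\pi\operatorname{Re}\big[i^{n+1}V^{(n+1)}(m)\big]+\frac1{2\pi}\int_{-1}^1\varphi(\xi)e^{-i\xi m}\,d\xi.$$
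This is an analytic function on $(-\delta,\delta)$. ∎

### A.4. Proof of Theorem 3.4

Choose compact intervals with $[\lambda_1-1,\lambda_2-1]\subset J\subset I\subset(0,1)$, each in the interior of the next. For a finite signed measure or density $\Pi$ with compact support, write $\Phi_\Pi(s,m):=\int\langle x-m\rangle^s\,\Pi(dx)$.

Let $\mathcal X:=C^2(J)$ and $\iota(m):=m$. We will find a nonzero positive measure $\Pi$ and a function $p\in\mathcal X$ close to $\iota$ such that
$$\Phi_\Pi(p(m),m)=\Phi_\Pi(p(m)+1,m)=0,\qquad m\in J.\tag{19}$$
After normalizing $\Pi$, this says that $c(p(m))=c(p(m)+1)=m$. By Lemma 2.2, the distribution is asymmetric and $S_\lambda=0$ on $p(J)+1\supset[\lambda_1,\lambda_2]$.

We need two lemmas. The first uses composition with a kernel of complementary order, as Zheng (2021) does for one-sided Abel operators. The second uses the discontinuous factor of Phragmén (1904).

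**Lemma A.3.** *Put $\mathcal L_pg(m):=\Phi_g(p(m),m)$. For $p$ near $\iota$ in $\mathcal X$, there are bounded linear maps $\mathcal R_p:\mathcal X\to L^\infty[-3,3]$, norm-continuous in $p$, with $\mathcal L_p\mathcal R_p=\mathrm{id}$.*

*Proof.* For $s,s',m,y\in(0,1)$,
$$\int_{-3}^3\langle x-m\rangle^s\langle x-y\rangle^{-s'}dx=\kappa(s,s')\,|m-y|^{1+s-s'}+E(s,s',m,y),\tag{20}$$
where $E$ is real-analytic and
$$\kappa(s,s'):=-\frac{2\,\Gamma(1+s)\Gamma(1-s')}{\Gamma(2+s-s')}\cdot\frac{\cos\frac{\pi s}2\cos\frac{\pi s'}2}{\cos\frac{\pi(s-s')}2}\ne0.$$
To see this, first take $s>-1$, $s'<1$ and $s-s'<-1$. The integral over $\mathbb R$ splits into three beta integrals, whose sum is the first term in (20). Expanding in $1/x$, the integral over $|x|>3$ is a series with denominators $n-1-s+s'$, where $n\ge0$ is even. Both expressions continue analytically to the stated range.

Define
$$\mathcal P_p\phi(x):=\int_J\frac{\langle x-y\rangle^{-p(y)}}{2\kappa(p(y),p(y))}\,\phi''(y)\,dy,\qquad|x|\le3.$$
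This is bounded from $\mathcal X$ to $L^\infty[-3,3]$ and norm-continuous in $p$. By (20), $\mathcal L_p\mathcal P_p\phi(m)=\int_Jk_p(m,y)\phi''(y)\,dy$. Up to a $C^2$ function, the kernel is
$$k_p(m,y)=\frac{\kappa(p(m),p(y))}{2\kappa(p(y),p(y))}\,h\,e^\chi,\qquad h:=|m-y|,\quad\chi:=(p(m)-p(y))\log h.$$

We have $\chi=O(h|\log h|)$, $\partial_m\chi=O(1+|\log h|)$ and $\partial_m^2\chi=O(1/h)$. So $\partial_mk_p$ jumps by $1$ across the diagonal. Off the diagonal, $\partial_m^2k_p$ is continuous in $(m,y,p)$ and is $O(1+|\log h|)$, uniformly in $p$. Therefore
$$(\mathcal L_p\mathcal P_p\phi)''=\phi''+\int_J\partial_m^2k_p(\cdot,y)\,\phi''(y)\,dy.$$
It follows that $\mathcal L_p\mathcal P_p=\mathrm{id}+\mathcal K_p$, where $\mathcal K_p$ is compact on $\mathcal X$ and norm-continuous in $p$.

Next, $\mathcal L_\iota(L^\infty[2,3])$ is dense in $\mathcal X$. Indeed, suppose that $\Theta\in\mathcal X^*$ annihilates it. Then $\Theta[(x-m)^m]=0$ for $x\in[2,3]$. So the function $z\mapsto\Theta[e^{mz}(1-me^{-z})^m]$, holomorphic on $\operatorname{Re}z>0$, vanishes identically. Taking $z=\log2+2\pi in$ gives
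$$\Theta\big[(2-m)^me^{2\pi inm}\big]=0,\qquad n\in\mathbb Z.$$
Since $J$ has length less than $1$, trigonometric polynomials of period $1$ are dense in $\mathcal X$. Hence $\Theta=0$.

The space $\mathcal X$ has a Schauder basis, so $\mathcal K_\iota$ is a norm limit of operators of finite rank. By density, there is a bounded finite-rank map $\mathcal D:\mathcal X\to L^\infty[2,3]$ with $\|\mathcal K_\iota+\mathcal L_\iota\mathcal D\|<1/2$. The map $p\mapsto\mathcal L_p\mathcal D$ is norm-continuous, because its kernel is smooth. For $p$ near $\iota$, we may therefore take
$$\mathcal R_p:=(\mathcal P_p+\mathcal D)(\mathrm{id}+\mathcal K_p+\mathcal L_p\mathcal D)^{-1}.\qquad∎$$

**Lemma A.4.** *Let $k\in\{0,1\}$, $f\in C^2(I)$ and $\eta>0$. There is a positive measure $\Pi$, with finite support in $\{|x|>3\}$, such that $\|\Phi_\Pi(s+k,m)-f(s)\|_{C^2(I\times J)}<\eta$. If $k=1$, we can also require $\|\Phi_\Pi(s,m)\|_{C^2(I\times J)}<\eta$.*

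*Proof.* By polynomial approximation, we may assume that $f(s)=\sum_jb_je^{j(s+k)}$, a finite sum over $j\ge0$. For large $M$ and $n\ge1$, put
$$x_{jn}:=e^jM^n,\qquad\beta_{jn}:=b_j(-1)^{n-1}M^{-nk}/n!.$$
Fix $0<\theta<1-\max I$. As $M\to\infty$,
$$\sum\beta_{jn}x_{jn}^{s+k}=f(s)\big(1-e^{-M^s}\big)\to f(s)\ \text{ in }C^2(I),$$
$$\sum|\beta_{jn}|\,x_{jn}^{k-\theta}\le C\big(e^{M^{-\theta}}-1\big)\to0.$$

Place mass $|\beta_{jn}|$ at $\operatorname{sign}(\beta_{jn})x_{jn}$. In $C^2(I\times J)$, the function $(x\pm m)^{s+k}-x^{s+k}$ has norm $O(x^{k-\theta})$, and $(x\pm m)^s$ has norm $O(x^{1-\theta})$. Both assertions follow on taking $M$ large and truncating the series. ∎

We now solve (19). Let $C_0$ bound $\|\mathcal R_p\|$ near $\iota$. Let $\Pi_0$ be Lebesgue measure on $[-3,3]$, for which $\Phi_{\Pi_0}$ is smooth on $I\times J$. Apply Lemma A.4 with $k=0$ and $f(s)=-\Phi_{\Pi_0}(s,s)$. This gives a measure $\Pi_1$ such that
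$$\big\|\Phi_{\Pi_0+\Pi_1}(p(\cdot),\cdot)\big\|_{\mathcal X}<\frac1{2C_0}\tag{21}$$
for $p=\iota$. By continuity, (21) holds on a closed ball $\mathcal B$ about $\iota$. We take $\mathcal B$ so small that, for $p\in\mathcal B$, we have $\|\mathcal R_p\|\le C_0$ and $[\lambda_1-1,\lambda_2-1]\subset p(J)\subset I$.

Let $\Pi_2$ consist of unit masses at $\pm M$. Let $\Pi_3$ be given by Lemma A.4 with $k=1$, $f(s)=2s(s+1)M^s$ and $\eta=1/M$. Put $\Pi':=\Pi_0+\Pi_1+\Pi_2+\Pi_3$.

The linear map $g\mapsto\Phi_g(s+1,m)$ is compact from $L^\infty[-3,3]$ to $C^2(I\times J)$. Indeed, the derivatives of its kernel up to order two are continuous functions of $(s,m)$ with values in $L^1[-3,3]$. As $M\to\infty$, the binomial expansion of $\Phi_{\Pi_2}$ therefore gives
$$\Phi_{\Pi_2+\Pi_3}(s,m)\to0,\qquad\frac{\Phi_{\Pi'+g}(s+1,m)}{2(s+1)M^s}\to s-m\tag{22}$$
in $C^2(I\times J)$, uniformly over $\|g\|_\infty\le1$.

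Fix $M$ large. By (21) and (22), for each $p\in\mathcal B$ the function
$$g_p:=-\mathcal R_p\big[\Phi_{\Pi'}(p(\cdot),\cdot)\big]$$
satisfies $\|g_p\|_\infty\le1$, and it depends continuously on $p$. So $\Pi'+g_p$ is a nonzero positive measure satisfying the first equation in (19).

By (22) and the implicit function theorem, the equation $\Phi_{\Pi'+g_p}(s+1,m)=0$ has a unique root $s=\tilde p(m)\in I$ for each $m\in J$, and $\tilde p\in\mathcal B$. The root depends continuously, in $C^2$, on the left-hand side. Hence $p\mapsto\tilde p$ is a continuous map of $\mathcal B$ into itself with relatively compact range. By Schauder's theorem it has a fixed point $p$, and $\Pi:=\Pi'+g_p$ satisfies (19). ∎

### A.5. Proof of Corollary 3.6

If $\Delta(F)=0$, then $F$ is symmetric about some $\mu$, by Theorem 3.1. For a symmetric distribution, differentiating $\sigma_\lambda^\lambda=\mathbb E|X-\mu|^\lambda$ gives
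$$K_\lambda=\lambda\,\frac{d}{d\lambda}\log\sigma_\lambda.$$
So $\sigma_\lambda(F)/\sigma_\lambda(F_0)$ equals a constant $\sigma$ on $[\lambda_1,\lambda_2]$. By the uniqueness of Mellin transforms and symmetry, $(X-\mu)/\sigma$ has distribution $F_0$. The converse follows from location-scale invariance.

For consistency, we use the uniform strong law of large numbers for integrands that are continuous in a compact parameter and have an integrable envelope (Ferguson, 1996, Theorem 16(a)). It applies, on compact sets of $(\lambda,m)$, to
$$\langle x-m\rangle^{\lambda-1},\qquad\langle x-m\rangle^\lambda,\qquad|x-m|^\lambda,\qquad|x-m|^\lambda\log|x-m|.$$
The first integrand is strictly decreasing in $m$, so $\mu_\lambda(F_n)\to\mu_\lambda(F)$ almost surely, uniformly on $[\lambda_1,\lambda_2]$. The other three then give $\Delta(F_n)\to\Delta(F)$ almost surely.

The null quantiles therefore tend to $0$, while under any alternative the statistic has a positive limit. ∎
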